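# A SHORT PROOF OF CONSISTENCY FOR POLYNOMIAL ESTIMATORS OF COVARIANCE MATRIX DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiomoko and Couillet showed that a functional $\frac1p\sum_i f(\lambda_i(C_1^{\pm1}C_2))$ of two covariance matrices can be estimated to any accuracy, even with fewer samples than dimensions, by inserting a polynomial approximation of $f$ into a contour integral. The known proof uses the Silverstein–Bai equation twice, changes variables twice, and must then determine what the transformed contour encloses. We give a proof without these steps. A leave-one-out computation yields a linear relation between the sample resolvent and $C_1^{\pm1}C_2$, and a finite geometric sum concludes. The proof treats products and ratios together and gives almost sure convergence under four moments. It also expresses the estimator through traces of matrix powers.

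***Index Terms*—** Covariance distances, random matrices, resolvent identities

## 1. INTRODUCTION

Many ways of comparing two covariance matrices $C_1,C_2\in\mathbb R^{p\times p}$ reduce to averaging a function $f$ over the eigenvalues of $C_1^{-1}C_2$ (Fisher distance, Kullback–Leibler divergence) or of $C_1C_2$ (Wasserstein distance). When the sample sizes $n_1,n_2$ are comparable to $p$, substituting sample covariances leaves a bias that does not vanish.

Building on Mestre's method [4], the articles [2] and [3] removed this bias for $p<n_1,n_2$ by means of a contour integral. Tiomoko and Couillet [1, Theorem 2] then reached the undersampled regime by replacing $f$ with a polynomial. Their approximation step is the Weierstrass theorem. The substance of the result is the consistency of the integral for polynomials, which they inherit from the analysis in [2, 3].

This article proves that consistency directly. Let $A=C_1^{\pm1}C_2$, let $\hat A$ be its sample version, and let $R=(zI-\hat A)^{-1}\hat A$. We show that, inside normalized traces,
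$$R\,(wI-A)\simeq A,$$
where $w=w(z)$ is the observable scalar at which the estimator evaluates the polynomial. Since $wI-A$ divides $w^kI-A^k$, this relation gives every moment of $A$. We use no result of [1, 2, 3] and no limiting spectral law. The only random matrix inputs are the classical norm bounds for white sample covariance matrices and a moment inequality for quadratic forms.

Section 2 sets up the model and reviews earlier work. Section 3 contains the proof, and Section 4 draws two consequences.

## 2. PRELIMINARIES

### 2.1. Model and Assumption

For $a\in\{1,2\}$, we observe $X_a=[x_1^{(a)},\dots,x_{n_a}^{(a)}]$ with $x_i^{(a)}=C_a^{1/2}\tilde x_i^{(a)}$, and set $\hat C_a=\frac1{n_a}X_aX_a^{\mathsf T}$. The two samples are independent. Within each, the entries of the $\tilde x_i^{(a)}$ are real and i.i.d., with mean zero, variance one and finite fourth moment. As usual for almost sure statements, they are taken from one infinite array per sample. All limits are as $p\to\infty$, with $n_a=n_a(p)$.

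There are two cases:
$$(+)\quad A=C_1C_2,\ \ \hat A=\hat C_1\hat C_2;\qquad\quad(-)\quad A=C_1^{-1}C_2,\ \ \hat A=\hat C_1^{-1}\hat C_2 .$$

**Assumption 1.** *For $a=1,2$, $p/n_a\to c_a\in(0,\infty)$, and $\|C_a\|$, $\|C_a^{-1}\|$ remain bounded. In case $(-)$, where $\hat C_1$ is inverted, $c_1<1$.*

This is the setting of [1], where the restriction on $n_1$ is discussed in Section 2.3. In the formulas below, $c_a$ may be read either as the limit or as the ratio $p/n_a$. The proof covers both readings.

Let $l_i$ and $\hat l_i$ be the eigenvalues of $A$ and $\hat A$, which are real and nonnegative. The quantity to estimate is
$$D(C_1,C_2;f)=\frac1p\sum_{i=1}^pf(l_i).$$
We write $\tau=\frac1p\operatorname{tr}$. A sequence of random matrices is called *bounded* if, almost surely, it is defined for all large $p$ and its operator norm has a finite limit superior.

### 2.2. Previous Results

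Let $\mu_p=\frac1p\sum_i\delta_{\hat l_i}$, with Stieltjes transform $m_{\mu_p}(z)=\frac1p\sum_i(\hat l_i-z)^{-1}$. Define
$$R(z)=(zI-\hat A)^{-1}\hat A,\qquad T(z)=\tau(R(z))=-1-zm_{\mu_p}(z),$$
$$\alpha_1=\begin{cases}1+c_1T&(+)\\ 1-c_1-c_1T&(-),\end{cases}\qquad\alpha_2=1+c_2T .$$
The functions used in [1] are $\psi_p=\alpha_2$, together with $\varphi_p=z/\alpha_1$ in case $(+)$ and $\varphi_p=z\alpha_1$ in case $(-)$. Put $w=\varphi_p/\psi_p$, so that $w'/w=\varphi_p'/\varphi_p-\psi_p'/\psi_p$. For a polynomial $\tilde f_N(z)=\sum_{k=0}^Na_kz^k$, the estimator of [1] is
$$\hat D(X_1,X_2;\tilde f_N)=\frac{n_2}{2\pi\imath p}\oint_\Gamma\tilde f_N(w)\,\psi_p\,\frac{w'}{w}\,dz-a_0\frac{1-c_2}{c_2}.\tag{1}$$

The argument of [1, 2, 3] starts from Cauchy's formula around the $l_i$. It links the spectra of $A$ and $\hat A$ through an intermediate spectral law, by two applications of the fixed-point equation of [5], and transports the integral accordingly. This transport is justified in [2] using results on the limiting support [6, 7] and a study of the image contour.

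We use only the following two classical facts.

**(F1) Norm bounds** [8, 9]. In the model above, the largest eigenvalue of $\frac1{n_a}\sum_i\tilde x_i^{(a)}\tilde x_i^{(a)\mathsf T}$ tends almost surely to $(1+\sqrt{c_a})^2$. If $c_a<1$, the smallest tends almost surely to $(1-\sqrt{c_a})^2$. We need only the consequence that $\hat C_1$, $\hat C_2$ and, in case $(-)$, $\hat C_1^{-1}$ are bounded.

**(F2) Quadratic forms** ([10]; also [7, Lemma 2.7]). Let $u\in\mathbb R^p$ have i.i.d. bounded centered entries of variance $s^2$. For every deterministic $M\in\mathbb C^{p\times p}$ with $\|M\|\le1$,
$$\mathbb E|u^{\mathsf T}Mu-s^2\operatorname{tr}M|^4\le Kp^2,$$
where $K$ depends only on the law of the entries.

### 2.3. On the contour $\Gamma$

In [1], $\Gamma$ surrounds the limiting support $\mathcal S_\mu$ of $\mu_p$. Since $\mu_p$ need not converge under Assumption 1, we take this to mean
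$$\mathcal S_\mu=\bigcap_q\overline{\bigcup_{p\ge q}\operatorname{supp}\mu_p}.$$
This agrees with [2, 3], where the contour surrounds the supports of the $\mu_p$. The set $\mathcal S_\mu$ is almost surely compact by (F1).

Throughout, $\Gamma$ is any positively oriented, piecewise smooth, simple closed curve, independent of $p$, with $\mathcal S_\mu\cup\{0\}$ in its interior. In the undersampled regime of [1], $\hat A$ is singular, so $0\in\mathcal S_\mu$ already. When $c_1,c_2<1$, formula (1) also presupposes that $0$ is enclosed, since its last term compensates for the residue there.

## 3. MAIN RESULTS

### 3.1. Statement

**Theorem 1.** *Let Assumption 1 hold, in either case $(+)$ or $(-)$.*

*(i) For every polynomial $\tilde f_N$,*
$$\hat D(X_1,X_2;\tilde f_N)-D(C_1,C_2;\tilde f_N)\xrightarrow{\rm a.s.}0 .$$

*(ii) Let $f$ be continuous on a compact set $J\subset\mathbb R$ containing the $l_i$ for all large $p$. For every $\epsilon>0$ there is a polynomial $\tilde f_N$ such that, almost surely,*
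$$\limsup_p|D(C_1,C_2;f)-\hat D(X_1,X_2;\tilde f_N)|<\epsilon .$$

Assumption 1 keeps the $l_i$ in a compact subinterval of $(0,\infty)$. Part (ii) therefore applies to every $f$ continuous on $(0,\infty)$, and contains [1, Theorem 2].

### 3.2. Replacing $\hat C$ by $C$

This subsection concerns one sample, so we drop the index $a$. The first lemma is a routine truncation.

**Lemma 1.** *For $i\le n$, let $M_i\in\mathbb C^{p\times p}$ be independent of $\tilde x_i$, with $\|M_i\|\le1$. Then*
$$\frac1{np}\sum_{i=1}^n|\tilde x_i^{\mathsf T}M_i\tilde x_i-\operatorname{tr}M_i|\xrightarrow{\rm a.s.}0 .$$

*Proof.* Write $\tilde x_i=u_i+v_i$, where $u_i$ is obtained by replacing each entry $x$ with $x1_{|x|\le L}-\mathbb E[x1_{|x|\le L}]$. Let $s^2$ and $\delta^2$ be the variances of the entries of $u_i$ and $v_i$. The $i$-th summand is at most
$$|u_i^{\mathsf T}M_iu_i-s^2\operatorname{tr}M_i|+p|1-s^2|+2\|u_i\|\|v_i\|+\|v_i\|^2 .$$
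By (F2) and Minkowski's inequality, the normalized sum of the first terms has fourth moment $O(p^{-2})$. The averages $\frac1{np}\sum_i\|u_i\|^2$ and $\frac1{np}\sum_i\|v_i\|^2$ have variance $O(p^{-2})$. By Borel–Cantelli, these three quantities tend almost surely to $0$, $s^2$ and $\delta^2$. By Cauchy–Schwarz, the limit superior in the lemma is then at most $|1-s^2|+2s\delta+\delta^2$, which tends to $0$ as $L\to\infty$. □

The second lemma says that, next to a resolvent, $\hat C$ acts as an observable multiple of $C$.

**Lemma 2.** *Let $B,U,V,E$ be complex $p\times p$ random matrices, jointly independent of $X$. Suppose that $U,V,E$ and $Q=(B+U\hat CV)^{-1}$ are bounded, and put $\alpha=1-c\,\tau(QU\hat CV)$. Then*
$$\tau(QU\hat CE)-\alpha\,\tau(QUCE)\xrightarrow{\rm a.s.}0.\tag{2}$$
*In particular, taking $E=V$,*
$$\alpha\,\bigl(1+c\,\tau(QUCV)\bigr)\xrightarrow{\rm a.s.}1.\tag{3}$$

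*Proof.* Let $y_i=x_i/\sqrt n$, so that $\hat C=\sum_iy_iy_i^{\mathsf T}$ and $\|y_i\|^2\le\|\hat C\|$. Put
$$\beta_i=1-y_i^{\mathsf T}VQUy_i,\qquad G_i=\beta_iQ+QUy_iy_i^{\mathsf T}VQ .$$
These are bounded uniformly in $i$, and the definitions give
$$G_iUy_i=QUy_i,\qquad\frac1n\sum_i\beta_i=\alpha+o(1).$$
Let $H=B+U\hat CV$ and $H_i=H-Uy_iy_i^{\mathsf T}V$, which does not involve $x_i$. The Sherman–Morrison formula and $\det H_i=\beta_i\det H$ give
$$G_i=\operatorname{adj}(H_i)/\det H ,$$
first for $\beta_i\ne0$ and then in general by continuity.

Hence $W_i=C^{1/2}EG_iUC^{1/2}$ is a scalar multiple of $C^{1/2}E\operatorname{adj}(H_i)UC^{1/2}$, a matrix independent of $\tilde x_i$. Let $M_i$ be the latter matrix divided by its norm, with $M_i=0$ if it vanishes. Then $W_i=s_iM_i$ with $|s_i|=\|W_i\|$ bounded uniformly in $i$. Lemma 1 gives, almost surely,
$$\tau(QU\hat CE)=\frac1p\sum_iy_i^{\mathsf T}EG_iUy_i=\frac1{np}\sum_i\tilde x_i^{\mathsf T}W_i\tilde x_i=\frac1n\sum_i\tau(W_i)+o(1).$$
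Finally, $G_i-\beta_iQ$ is bounded and has rank at most one, so $\tau(W_i)=\beta_i\tau(QUCE)+O(1/p)$ uniformly in $i$. Averaging over $i$ proves (2). □

For the ordinary resolvent $(zI-\hat C)^{-1}$, relation (3) is due to Ledoit and Péché [11]. Benaych-Georges [12] derives it in this denominator-free form for Gaussian data by Stein's formula. Related equivalents with general test matrices appear in [13], and the leave-one-out method is classical [5]. Passing to the adjugate, a device used for another purpose in [14], spares us any estimate on $H_i^{-1}$.

### 3.3. Proof of Theorem 1

**Step 1: both samples in one resolvent.** Let
$$Q=\begin{cases}(zI-\hat C_1\hat C_2)^{-1}=z^{-1}(I+R)&(+)\\ (z\hat C_1-\hat C_2)^{-1}=z^{-1}(I+R)\hat C_1^{-1}&(-).\end{cases}$$
The symmetric matrix $Z=\hat C_2^{1/2}\hat C_1^{\pm1}\hat C_2^{1/2}$ has eigenvalues $\hat l_i$, and
$$R=\hat C_1^{\pm1}\hat C_2^{1/2}(zI-Z)^{-1}\hat C_2^{1/2}.$$
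By (F1), $R$, $Q$ and their $z$-derivatives are thus bounded, uniformly in large $p$, on each compact subset of $\mathcal O=\mathbb C\setminus(\mathcal S_\mu\cup\{0\})$.

Apply Lemma 2 with the choices in the table below, at each of the countably many nonreal $z$ with rational coordinates. These points are dense in $\mathcal O$. By equicontinuity, (2) and (3) then hold almost surely, uniformly on compact subsets of $\mathcal O$.

| Case | Sample | $B$ | $U$ | $V$ | $\alpha$ | Conclusion of (2) |
|---|---|---|---|---|---|---|
| $(+)$ | $X_1$ | $zI$ | $I$ | $-\hat C_2$ | $\alpha_1$ | $Q\hat C_1\simeq\alpha_1QC_1$ |
| $(+)$ | $X_2$ | $zI$ | $\hat C_1$ | $-I$ | $\alpha_2$ | $R\simeq\alpha_2Q\hat C_1C_2$ |
| $(-)$ | $X_1$ | $-\hat C_2$ | $I$ | $zI$ | $\alpha_1$ | $Q\hat C_1\simeq\alpha_1QC_1$ |
| $(-)$ | $X_2$ | $z\hat C_1$ | $I$ | $-I$ | $\alpha_2$ | $R\simeq\alpha_2QC_2$ |

Here $F_1\simeq F_2$ means that, for each bounded deterministic sequence $E$, almost surely $\tau((F_1-F_2)E)\to0$ uniformly on $\Gamma$. This relation is preserved under multiplication by uniformly bounded random scalars, and under right multiplication by bounded deterministic matrices.

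By (3), $|\alpha_1|$ and $|\alpha_2|$ stay away from zero on compact subsets of $\mathcal O$. They also do so near infinity, because $T=O(1/|z|)$ uniformly in large $p$, and $c_1<1$ in case $(-)$. So, for large $p$, the function $w(z)/z$ is holomorphic and has no zero on or outside $\Gamma$, infinity included. Moreover $w$, $1/w$ and $w'$ are bounded on $\Gamma$ uniformly in large $p$.

**Step 2: the linear relation.** We have $w=z/(\alpha_1\alpha_2)$ in case $(+)$ and $w=z\alpha_1/\alpha_2$ in case $(-)$. The table gives
$$\begin{aligned}(+)\qquad&wR\simeq\frac z{\alpha_1}Q\hat C_1C_2\simeq zQA=(I+R)A,\\ (-)\qquad&wR\simeq z\alpha_1QC_1A\simeq zQ\hat C_1A=(I+R)A .\end{aligned}$$
In both cases,
$$R\,(wI-A)\simeq A.\tag{4}$$
For $k\ge1$, multiply (4) on the right by $\sum_{j=1}^kw^{k-j}A^{j-1}$ and take normalized traces. Almost surely, uniformly on $\Gamma$,
$$w^kT=\tau(RA^k)+\sum_{j=1}^kw^{k-j}\tau(A^j)+o(1).\tag{5}$$

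**Step 3: integration.** Write
$$\langle h\rangle=\frac1{2\pi\imath}\oint_\Gamma h\,\frac{w'}w\,dz .$$
For large $p$, this functional has two properties.

- For $j\ge1$, $\langle w^j\rangle=0$, since the integrand is the derivative of $w^j/j$.
- If $h$ is holomorphic on and outside $\Gamma$, infinity included, then $\langle h\rangle=h(\infty)$. Indeed, by Step 1, $w'/w$ is holomorphic there and equals $1/z+O(z^{-2})$, so $\Gamma$ can be replaced by an arbitrarily large circle.

As $R(\infty)=0$, the second property gives $\langle T\rangle=\langle\tau(RA^k)\rangle=0$. It also gives $\langle1\rangle=1$. Now apply $\langle\cdot\rangle$ to (5). The error remains $o(1)$ because $w'/w$ is uniformly bounded on $\Gamma$, and only the term $j=k$ survives:
$$\langle w^kT\rangle=\tau(A^k)+o(1).$$
Since $\psi_p=1+c_2T$, definition (1) reads
$$\hat D(X_1,X_2;\tilde f_N)=\frac{n_2}p\Bigl(a_0+c_2\sum_{k=1}^Na_k\langle w^kT\rangle\Bigr)-a_0\frac{1-c_2}{c_2}.\tag{6}$$
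The right side is $a_0+\sum_{k=1}^Na_k\tau(A^k)+o(1)=D(C_1,C_2;\tilde f_N)+o(1)$. This proves (i).

For (ii), the Weierstrass theorem provides $\tilde f_N$ with $\sup_J|f-\tilde f_N|\le\epsilon/2$. Then $|D(C_1,C_2;f)-D(C_1,C_2;\tilde f_N)|\le\epsilon/2$ for large $p$, and (i) concludes. □

## 4. APPLICATIONS

### 4.1. A closed form for the estimator

Theorems 3 and 4 of [1] evaluate (1), for $n_2<n_1$, by summing residues at the sample eigenvalues and at the eigenvalues of auxiliary matrices. The single residue at infinity suffices, whatever the order of $n_1$ and $n_2$. Take $c_a=p/n_a$, write $\hat m_j=\tau(\hat A^j)$, and set
$$\theta(x)=\sum_{j\ge1}\hat m_jx^j,\qquad g(t)=\begin{cases}\dfrac1{(1+c_1t)(1+c_2t)}&(+)\\[2ex] \dfrac{1-c_1-c_1t}{1+c_2t}&(-).\end{cases}$$

**Corollary 1.** *Almost surely, for all large $p$,*
$$\hat D(X_1,X_2;\tilde f_N)=a_0+\sum_{k=1}^N\frac{a_k}k\,[x^{k-1}]\Bigl(\theta'(x)\,g(\theta(x))^k\Bigr),$$
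*where $[x^j]$ extracts the coefficient of $x^j$. This expression involves only $\hat m_1,\dots,\hat m_N$.*

*Proof.* By (6), $\hat D=a_0+\sum_{k\ge1}a_k\langle w^kT\rangle$. Integration by parts gives
$$\langle w^kT\rangle=-\frac1{2\pi\imath k}\oint_\Gamma w^kT'\,dz .$$
By Step 1, $\Gamma$ may be replaced by a large circle. There, with $x=1/z$, we have $T=\theta(x)$, $-T'=x^2\theta'(x)$ and $w=g(\theta(x))/x$. The integral extracts the coefficient of $1/z$. □

For example, the estimates of $\tau(A)$ and $\tau(A^2)$ are
$$\begin{aligned}(+)\qquad&\hat m_1,&&\hat m_2-(c_1+c_2)\hat m_1^2,\\ (-)\qquad&(1-c_1)\hat m_1,&&(1-c_1)^2\hat m_2-(1-c_1)(c_1+c_2-c_1c_2)\hat m_1^2 .\end{aligned}$$
Moment formulas of this kind are familiar from free deconvolution [15], and [16] estimates the moments of a single covariance matrix by contour integrals. Expansion at infinity is used in [17], for low degrees and a different class of distances.

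### 4.2. Wasserstein distance between singular covariances

In case $(+)$, the proof never uses the bounds on $C_a^{-1}$. Since $\sqrt{\cdot}$ is continuous at $0$, Theorem 1(ii) holds for $f=\sqrt\cdot$ and any bounded positive semidefinite $C_1,C_2$. Lemma 1 also gives $\tau(\hat C_a)-\tau(C_a)\to0$ almost surely. Hence $\tau(\hat C_1+\hat C_2)-2\hat D(X_1,X_2;\tilde f_N)$ estimates the normalized squared Wasserstein distance
$$\tau(C_1+C_2)-2D(C_1,C_2;\sqrt\cdot)$$
with almost sure asymptotic error below $2\epsilon$, for all $c_1,c_2\in(0,\infty)$.

## 5. CONCLUDING REMARKS

The proof never needs to locate the curve $w(\Gamma)$ relative to the population spectrum, because $wI-A$ is never inverted. The information it does need, that $\varphi_p$ and $\psi_p$ have no finite zero or pole outside $\Gamma$, comes from the same lemma as relation (4).

As in [1], the degree $N$ is fixed while $p$ grows. The ratio case with $p>n_1$, where $\hat C_1^{-1}$ does not exist, requires a different estimator and is not addressed here.
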